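# A Sharp Sample Size Threshold for Change Point Localisation in Piecewise-Constant High-Dimensional Regression Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $n$ observations, noise variance $\sigma^2$, a well-conditioned sub-Gaussian design and $p$ ordered coefficients. The coefficients have $s$ well-spaced change points with jumps of size at least $\kappa$. An oracle that knows everything except the position of one change point locates it within $\sigma^2/(n\kappa^2)$ coordinates. We determine the sample size needed to match this oracle. When the design covariance is known, $n\gtrsim s$ suffices. When it is unknown, the oracle error is uniformly attainable if and only if $n\gtrsim s^{3/2}$, with no logarithmic gap. The lower bound holds for all estimators, even when the covariance is a vanishing rank-three perturbation of the identity. The upper bounds are attained in polynomial time, and the dimension enters only through the condition $n\gtrsim\log\log p$. They rest on a new estimator of the coefficients, which has the parametric squared error $\sigma^2s/n$.

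## 1 INTRODUCTION

When the covariates of a regression are ordered, as wavelengths, genomic positions or time lags are, neighbouring covariates often share a coefficient. The standard model for this situation goes back to the fused lasso (Tibshirani et al., 2005). It is
$$y_i=a_i^\top x^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $x^*\in\mathbb R^p$ is piecewise constant with $s$ change points and the noise has variance $\sigma^2$. There are two tasks: *denoising*, which is to estimate $x^*$, and *localisation*, which is to estimate the change points.

For denoising with a random design, total variation minimisation needs at least of order $\sqrt{sp}$ observations in the worst case (Cai and Xu, 2015). Of order $s\log^2p$ suffice for well-separated change points (Genzel et al., 2022). The best polynomial-time guarantee we know of is squared error $\sigma^2s\log(p/s)/n$ from $n\gtrsim s\log(p/s)$ observations (Xu et al., 2020; see also Xu and Fan, 2021).

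Localisation is well understood for the identity design. There, each detectable change point can be located as accurately, up to constants, as if all other parameters were known (Verzelen et al., 2023). In (1), this oracle error for a jump of size $\kappa$ is
$$d_0=\frac{\sigma^2}{n\kappa^2}.$$
The related literature on points of impact treats random designs with a fixed number of locations (McKeague and Sen, 2010; Kneip et al., 2016).

The closest work, and our starting point, is Wang et al. (2022). They study localisation in (1) with a growing number of change points, spacing of order $p/s$ and a sub-Gaussian design of unknown covariance. In our scaling, and for $p$ polynomial in $n$, their filtered fused lasso has error of order $d_0\,s\log(p\vee n)\log(p/s)$. They regard this as nearly optimal, by analogy with other problems in which efficient procedures lose a sparsity factor. It has remained unclear whether a change point really becomes harder to locate when there are many others. Our contributions are the following.

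- **The threshold.** With unknown covariance, the minimax localisation error $\varepsilon^*$ satisfies
$$d_0\,(1+s^{3/2}/n)\ \lesssim\ \varepsilon^*\ \lesssim\ d_0\,(1+s^{3/2}/n)^2\tag{2}$$
in the setting of Corollary 6. The other change points are therefore harmless exactly when $n\gtrsim s^{3/2}$. For comparison, oracle-rate inference on one coefficient of an $s$-sparse vector needs $n\gtrsim s^2\log^2p$ when $s\le p^{1/2-c}$ (Cai and Guo, 2017).
- **An efficient procedure.** Theorem 4 attains the upper bound in polynomial time. If the covariance is known, it attains the oracle error from $n\gtrsim s+\log\log p$ observations. In that case, or above the threshold, its signal-to-noise condition is the one for the identity design.
- **Denoising at the parametric rate.** Theorem 1 gives squared error $\sigma^2s/n$ in polynomial time from $n\gtrsim s+\log\log p$ observations, for well-spaced or uniformly random change points. For arbitrary change points it recovers the rate of Xu et al. (2020).

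### 1.1 Notation and Problem Setup

Intervals are sets of consecutive integers in $\{1,\dots,p\}$, and partitions are partitions into intervals. For $x\in\mathbb R^p$, let $x(I)=\sum_{i\in I}x_i$ and $(Dx)_i=x_i-x_{i+1}$. Let $\mathcal P(x)$ be the partition into maximal intervals on which $x$ is constant. The set $\mathcal X_\Delta$ consists of the vectors for which all these intervals have length at least $\Delta$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the Orlicz sub-Gaussian norm.

**Model 1.** *The data satisfy (1), with $p\ge3$. The $a_i$ are i.i.d. and centred with covariance $\Sigma$. For some $U\ge2$, $\|a_i\|_{\psi_2}\le U$ and $U^{-1}I_p\preceq\Sigma\preceq UI_p$. The noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A=(a_1,\dots,a_n)^\top$. The vector $x^*$ has change points $t_1<\dots<t_s$, with jump sizes $\kappa_j=|x^*_{t_j+1}-x^*_{t_j}|\ge\kappa$.*

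The positive constants $c,C$ depend only on $U$ and may change from line to line. Tuning parameters may depend on $U$, $\sigma$ and a bound on the spacing or complexity of $x^*$. We count a second-order cone programme of polynomial size as a polynomial-time step. Wang et al. (2022) divide the rows of $A$ by $\sqrt n$, so their $\sigma^2$ is our $\sigma^2/n$.

## 2 DENOISING

### 2.1 An Iterated Convex Estimator

For $1\le K\le p$, assign to intervals and partitions the costs
$$\pi_K(I)=1+\log_+\frac{p}{K|I|},\qquad \pi_K(\mathcal P)=\sum_{I\in\mathcal P}\pi_K(I).$$
These are multiscale costs of the kind used by Dümbgen and Spokoiny (2001) and Verzelen et al. (2023). Let $\mathcal X(K)=\{x:\pi_K(\mathcal P(x))\le K\}$. This class increases with $K$, and three cases are of interest.

- We have $\mathcal X_\Delta\subset\mathcal X(p/\Delta)$. The spacing condition $\Delta\gtrsim p/(s+1)$ thus gives $K\asymp s+1$.
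- If the change points form a uniformly random $s$-subset, each segment has length at most $\ell$ with probability at most $s\ell/(p-1)$. Hence $\mathbb E\,\pi_{s+1}(\mathcal P(x^*))\le2(s+1)$, and $K=p\wedge 2(s+1)/\alpha$ is valid with probability at least $1-\alpha$.
- Every vector with $s$ change points lies in $\mathcal X(K)$ for $K=(s+1)\log\{ep/(s+1)\}$.

With the conventions $0/0=0$ and $\min\emptyset=\infty$, define
$$\Omega_K(x)=\min\Big\{\sum_I\frac{|I|\,m_I^2}{\nu_I}\Big\}-\|x\|^2 .$$
The minimum is over $m_I\in\mathbb R$ and $\nu_I\ge0$, indexed by all intervals, subject to
$$x=\sum_Im_I\mathbf 1_I,\qquad\sum_{I\ni i}\nu_I=1\ \text{ for all }i,\qquad\sum_I\nu_I\pi_K(I)\le K.$$
As Appendix B shows, $\Omega_K(x)$ is the variance of a random piecewise-constant vector with mean $x$. It is nonnegative and vanishes on $\mathcal X(K)$. Starting from $x^{(0)}=0$, let
$$x^{(k+1)}\in\operatorname*{arg\,min}_{x}\ \frac1n\|y-Ax\|^2+\frac1{8U}\big\{\Omega_K(x)+\|x-x^{(k)}\|^2\big\}.\tag{3}$$
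The two terms in $\|x\|^2$ cancel, so (3) is a second-order cone programme in $O(p^2)$ variables. The perspective formulation is related to the $k$-support norm (Argyriou et al., 2012), and the iteration is a concave-convex procedure (Yuille and Rangarajan, 2003).

**Theorem 1.** *Assume Model 1, $x^*\in\mathcal X(K)$ and $n\ge C(K+\log\log p)$. For any $\gamma\ge1$, with probability at least $1-2e^{-cn}-2e^{-\gamma}$,*
$$\|x^{(k)}-x^*\|^2\le2^{-k}\|x^*\|^2+C\sigma^2\,\frac{K+\gamma}{n}\qquad\text{for all }k\ge0.$$
*On the same event, the iterate $\hat x$ with index $k=\lceil\log_2(n+\|y\|^2/\sigma^2)\rceil$ satisfies $\|\hat x-x^*\|^2\le C\sigma^2(K+\gamma)/n$.*

Even with the change points known, identifiability requires $n\ge s+1$ and the minimax risk is at least $c\sigma^2(s+1)/n$. For $K\asymp s+1$, Theorem 1 is therefore optimal in rate, and it is optimal in sample size apart from the additive $\log\log p$.

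### 2.2 The Restricted Isometry Condition

The design enters through an isometry condition centred at $x^*$. Let
$$N(h)^2=\Omega_K(x^*+h)+\|h\|^2.$$

**Proposition 2.** *Under the conditions of Theorem 1, with probability at least $1-e^{-cn}$,*
$$\frac{\|Ah\|^2}{n}\ge\frac{\|h\|^2}{2U}-\frac{N(h)^2}{32U}\qquad\text{for all }h\in\mathbb R^p.$$

An isometry on all vectors with $O(s)$ change points needs of order $s\log(p/s)$ rows. Here the logarithm disappears because a piece of $h$ created by moving $t_j$ has height $\kappa_j$. At a given error level, its length is then confined to essentially one scale.

## 3 CHANGE POINT LOCALISATION AND POST-PROCESSING PROCEDURES

In Sections 3.1 and 3.2, $x^*\in\mathcal X_\Delta$ for a given integer $\Delta\ge4$, and $K=p/\Delta$. For ease of notation we suppose there are $2n$ observations, which affects only constants.

The first $n$ observations give $\hat x$. Let $\bar x$ be a closest point to $\hat x$ in $\mathcal X_\Delta$, found by dynamic programming. Since $\|\bar x-x^*\|\le2\|\hat x-x^*\|$, Theorem 1 with $\gamma=n^{2/3}$ shows that
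$$\|\bar x-x^*\|^2\le r^2:=C_r\sigma^2(K+n^{2/3})/n\tag{4}$$
with probability at least $1-4e^{-n^{2/3}}$, for a constant $C_r$. The remaining $n$ observations are denoted by $(A,y)$.

### 3.1 A Debiasing Procedure

If $\Sigma$ is known, put
$$z=\bar x+n^{-1}\Sigma^{-1}A^\top(y-A\bar x).$$

If $\Sigma$ is unknown, we first build a grid with $O(n)$ cells that is finest near the change points $\bar t_j$ of $\bar x$. Let $\bar\kappa_j$ be the corresponding jump sizes. For a small constant $c_M$, set
$$M=\lfloor c_Mn/K\rfloor,\qquad d_j=\frac{r^2}{K\bar\kappa_j^2},\qquad\mathcal V=\Big\{\frac{k}{M-k}:0\le k<M\Big\}\cup\{2^k:1\le2^k\le16K\}.$$
The partition $\mathcal G$ is obtained by cutting after the indices
$$\lfloor k\Delta/M\rfloor\ \ (k\ge1)\qquad\text{and}\qquad\bar t_j\pm\lfloor d_jv\rfloor\ \ (v\in\mathcal V).$$
Let $\omega_i=|Q|^{1/2}$ if $i$ and $i+1$ lie in the same cell $Q\in\mathcal G$, and $\omega_i=0$ otherwise. Write $D_\omega=\operatorname{diag}(\omega)D$.

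Let $\Psi$ be the orthonormal Haar basis in dimension $2^{\lceil\log_2p\rceil}$, with each vector truncated to its first $p$ coordinates. Then $\sum_{\psi}\psi\psi^\top=I_p$ and $\|\psi\|\le1$. For each $\psi\in\Psi$, solve
$$(w_\psi,\phi_\psi)\in\operatorname*{arg\,min}\big\{\|w\|\vee\|\phi\|_\infty:\ A^\top w+D_\omega^\top\phi=\psi\big\},\tag{5}$$
taking $w_\psi=0$ if the programme is infeasible. Put
$$z=\bar x+\sum_{\psi\in\Psi}\psi\,w_\psi^\top(y-A\bar x).$$

Correcting a pilot estimator by weighted residuals is due to Zhang and Zhang (2014) and Javanmard and Montanari (2014). The new feature of (5) is that it cancels the bias exactly on a data-driven subspace whose dimension may be of order $n$, and controls the rest by a weighted total variation. Define
$$B=1\ \text{ if $\Sigma$ is known},\qquad B=1+K^3/n^2\ \text{ if $\Sigma$ is unknown}.$$

**Proposition 3.** *Assume Model 1, $x^*\in\mathcal X_\Delta$ and $n\ge C(K+\log\log p)$. If $\Sigma$ is unknown, assume also $n\ge CK\log(2K)$. There is an event $\mathcal E_0$ of probability at least $1-5e^{-n^{2/3}}$ such that $\zeta=(z-x^*)\mathbf 1_{\mathcal E_0}$ satisfies*
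$$\|\zeta(I)\|_{L^q}\le C\sigma\sqrt{(q+B)|I|/n}$$
*for every interval $I$ and every $4\le q\le2n$.*

For interval sums, the regression problem is thus reduced to a univariate change point problem with noise variance of order $\sigma^2B/n$.

### 3.2 The Localisation Error and the Number of Change Points

We apply to $z$ the mean filter of Lin et al. (2017) and the grouping step of Wang et al. (2022), followed by a local least squares fit. Fix $4\le\gamma\le n$ and a large constant $C_\tau$. Let
$$b=\lfloor\Delta/4\rfloor,\qquad\tau=C_\tau\sigma\sqrt{\frac{\gamma+\log K+B}{n\Delta}},\qquad\mu_i=\frac{z((i,i+b])}{b}.$$

1. Flag each $i\in[b,p-b]$ with $|\mu_i-\mu_{i-b}|>\tau$.
2. Split the flagged indices at gaps larger than $2b$. Let $\hat s$ be the number of groups and $i_j$ the first index of group $j$.
3. Let $\hat t_j$ minimise, over $|t-i_j|\le b$,
$$\sum_{i_j-b<i\le t}(z_i-\mu_{i_j-2b})^2+\sum_{t<i\le i_j+b}(z_i-\mu_{i_j+b})^2.$$
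If an index falls outside its range, set $\hat t_j=i_j$.

**Theorem 4.** *Assume the conditions of Proposition 3 and $\kappa\ge4\tau$, that is,*
$$n\kappa^2\Delta/\sigma^2\ge16C_\tau^2(\gamma+\log K+B).$$
*There is an event $\mathcal E$ of probability at least $1-e^{-\gamma}-5e^{-n^{2/3}}$ on which $\hat s=s$. Moreover, for every $j$ and every $4\le q\le2n$,*
$$\mathbb P\Big\{\mathcal E,\ \ |\hat t_j-t_j|\ge C\,\frac{\sigma^2(q+B)}{n\kappa_j^2}\Big\}\le e^{-q}.$$

Taking $q=\gamma+\log K$ bounds the Hausdorff error by $Cd_0(\gamma+\log K+B)$, outside a further event of probability $e^{-\gamma}$.

Suppose that $K\asymp s$, and that either $\Sigma$ is known or $n\gtrsim s^{3/2}$. Then each change point is located at its own oracle rate. At a fixed confidence level, the factor $s\log(p\vee n)\log(p/s)$ of Wang et al. (2022) becomes $\log s$, both in the Hausdorff error and in the signal-to-noise condition.

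### 3.3 A Lower Bound

Let $\Theta_s$ consist of the instances of Model 1 in which $x^*\in\mathcal X_\Delta$ has exactly $s$ jumps, all of size $\kappa$, and
$$a_i\sim\mathcal N(0,\Sigma),\qquad\operatorname{rank}(\Sigma-I_p)\le3,\qquad\|\Sigma-I_p\|_{\rm op}\le\tfrac12\sqrt{s/n}.$$

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le s\le n$, $1\le d_0\le\Delta$ and $p\ge(2s+1)\Delta$. Let $L\le\Delta$ be a positive integer with*
$$L\le c_0\,d_0\,\frac{s\,(\sqrt s\wedge d_0)}{n}.\tag{6}$$

*(a) Every estimator satisfies $\sup_{\Theta_s}\mathbb P(|\hat t_1-t_1|\ge L/2)\ge2/5$.*

*(b) If (6) holds for $L=\Delta$, then every estimator of the number of change points errs with probability at least $2/5$ somewhere on $\Theta_{s-1}\cup\Theta_{s+1}$.*

Part (a) holds however large $\Delta$ is, so the obstruction persists when all change points are easy to detect. Part (b) shows that for $d_0\ge\sqrt s$ and $n\le s^{3/2-c}$, even counting the change points requires a signal-to-noise ratio $\Delta/d_0$ that is polynomial in $s$.

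Now let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some estimator has $\max_j\mathbb P(|\hat t_j-t_j|>\varepsilon)\le1/3$. This is required uniformly over Model 1 with $s$ change points, $x^*\in\mathcal X_\Delta$ and jumps of size at least $\kappa$.

**Corollary 6.** *Let $s\ge C$, $p=(2s+1)\Delta$, $d_0\ge\sqrt s$, $\Delta\ge Csd_0$ and $n\ge C(s\log s+\log\log p)$. If $\Sigma$ is given to the estimator, then $\varepsilon^*\asymp d_0$. If it is not, then (2) holds. In particular, $\varepsilon^*=O(d_0)$ if and only if $n\gtrsim s^{3/2}$.*

**Remark 1** (The exponent $3/2$). Each nuisance change point is uncertain over about $d_0$ coordinates. Regressing on $M$ cells of that region leaves an error of norm $\sigma/\sqrt{nM}$. A correlation of size $n^{-1/2}$ between this error and the covariate of interest cannot be learnt. The $s$ resulting biases may align and add up to $s\sigma/(n\sqrt M)$. Since one can afford only $M\asymp n/s$, the total falls below the noise level $\sigma/\sqrt n$ when $n\gtrsim s^{3/2}$.

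## 4 CONCLUSIONS

For well-spaced change points, of order $s$ observations suffice for optimal denoising, and also for oracle localisation when the covariance is known. With unknown covariance, oracle localisation requires of order $s^{3/2}$ observations. All three sample sizes are attained in polynomial time, up to an additive $\log\log p$.

Two questions remain open. Below the threshold, the two sides of (2) differ, and we have not determined the exact minimax error. When $d_0<\sqrt s$, Theorem 5 shows only that $n\gtrsim sd_0$ is necessary for large $d_0$, and we have no matching upper bound.

---

# Supplementary Material

## A ADDITIONAL NOTATION

Let $g\sim\mathcal N(0,I_p)$. For a bounded set $T\ni0$, let $\mathrm w(T)=\mathbb E\sup_{h\in T}g^\top h$ and $\operatorname{rad}(T)=\sup_{h\in T}\|h\|$. Let $P_{\mathcal Q}$ be the orthogonal projection onto the vectors that are constant on the cells of $\mathcal Q$. We use three facts, valid for $u\ge1$.

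**(F1)** With probability at least $1-e^{-u^2}$,
$$\sup_{h\in T}\big|\|Ah\|-\sqrt n\|\Sigma^{1/2}h\|\big|\le C\{\mathrm w(T)+u\operatorname{rad}(T)\}.$$
This is Theorem 1.4 with Remark 1.2 of Liaw et al. (2017).

**(F2)** If $\|V\|_{\psi_2}\le C$, then $\sup_{h\in T}|V^\top h|\le C\{\mathrm w(T)+u\operatorname{rad}(T)\}$ with probability at least $1-e^{-u^2}$. This is Talagrand's comparison theorem, as stated in Theorem 4.1 of the same paper.

**(F3)** For an interval $J$, $\mathbb P\{\max_{I\subset J}|g(I)|>u|J|^{1/2}\}\le2e^{-u^2/8}$. This follows from Doob's inequality.

## B PROOFS OF THE RESULTS IN SECTION 2

### B.1 Auxiliary Lemmas

The first lemma separates a difference of piecewise-constant vectors into long pieces and displacements of change points.

**Lemma 7.** *Let $x$ be constant on the cells of $\mathcal P$. Let $x'$ have change points $t'_j$ and jump sizes $\kappa'_j$, and put $h=x-x'$. Then*
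$$h=f+\sum_j\pm\kappa'_j\mathbf 1_{J_j},\qquad\|f\|^2\le3\|h\|^2,\qquad\sum_j(\kappa'_j)^2|J_j|\le8\|h\|^2,$$
*where each $J_j$ has the form $(t'_j-\ell,t'_j]$ or $(t'_j,t'_j+\ell]$ with $\ell\ge0$. The vector $f$ is constant on the cells of a partition $\mathcal Q$ with*
$$\pi_K(\mathcal Q)\le\pi_K(\mathcal P)+3\pi_K(\mathcal P(x')).$$
*Every cell of $\mathcal Q$ is at least as long as some cell of $\mathcal P$ or $\mathcal P(x')$.*

*Proof.* Cut each $I\in\mathcal P$ at the change points of $x'$ into consecutive pieces $I_1,\dots,I_m$. The vector $h$ is constant on each piece. We merge pieces as follows.

- If $m=1$, do nothing.
- If $m=2$, let the longer piece absorb the shorter, breaking ties arbitrarily.
- If $m\ge3$, let $I_2$ absorb $I_1$ when $|I_1|\le|I_2|$, and let $I_{m-1}$ absorb $I_m$ when $|I_m|\le|I_{m-1}|$.

Call the resulting partition $\mathcal Q$. For $m\le2$ the resulting cell is $I$. For $m\ge3$, each resulting cell is at least as long as one of $I_2,\dots,I_{m-1}$. These are cells of $\mathcal P(x')$, and each is used at most three times. Since $\pi_K$ is nonincreasing in the length, the claims on $\mathcal Q$ follow.

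On an absorbed piece, let $f$ take the value of $h$ on the absorbing piece. Elsewhere let $f=h$. A piece absorbs at most two pieces, neither longer than itself, so $\|f\|^2\le3\|h\|^2$.

At most one piece $J_j$ is absorbed across each $t'_j$. Since $x$ is constant on $I$, we have $h-f=\pm\kappa'_j$ on that piece. The $J_j$ are disjoint, so
$$\sum_j(\kappa'_j)^2|J_j|=\|h-f\|^2\le(1+\sqrt3)^2\|h\|^2\le8\|h\|^2.\qquad\square$$

**Lemma 8.** *For an absolute constant $C_0$, the variable $\Xi=\max_{\mathcal Q}\{\|P_{\mathcal Q}g\|^2-C_0\pi_K(\mathcal Q)\}_+$ satisfies $\mathbb E\,\Xi\le CK$.*

*Proof.* Let $l=\lceil p/K\rceil\le2p/K$. Cut every cell longer than $2l$ into pieces with lengths in $[l,2l]$. This does not decrease $\|P_{\mathcal Q}g\|^2=\sum_{I\in\mathcal Q}g(I)^2/|I|$, and it adds at most $K$ to $\pi_K(\mathcal Q)$. At an additive cost of $C_0K$, we may therefore assume that all cells have length at most $2l$.

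For $k\ge0$, consider the intervals with length in $(2^{-k}l,2^{1-k}l]$, if there are any. They have $\pi_K(I)\ge(1+k)/3$. Each lies in one of the windows $(iL,(i+2)L]$, where $L=\lceil2^{1-k}l\rceil\le2^{2-k}l$. There are at most $2^{k+1}K$ windows, and each holds at most eight disjoint intervals of this size.

By (F3), the maximum of $g(I)^2/|I|$ over such intervals in one window exceeds $u$ with probability at most $2e^{-u/64}$. With $C_0=384$, this gives
$$\mathbb E\,\Xi\le C_0K+\sum_{k\ge0}8\cdot2^{k+1}K\cdot128\,e^{-2(1+k)}\le CK.\qquad\square$$

**Lemma 9.** *Let $x^*\in\mathcal X(K)$ and $\mathcal H(R)=\{h:N(h)\le R\}$. Then $0\in\mathcal H(R)$, $\operatorname{rad}(\mathcal H(R))\le R$ and*
$$\mathrm w(\mathcal H(R))\le CR\sqrt K,\qquad\mathrm w\Big(\bigcup_{R>0}R^{-1}\mathcal H(R)\Big)\le C\sqrt{K+\log\log p}.$$

*Proof.* **Step 1: a mixture representation.** Let $(\nu,m)$ attain $\Omega_K(x)<\infty$. The covering constraints imply that, for $1\le i<p$, the total weight of intervals ending at $i$ equals that of intervals starting at $i+1$.

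Build a random partition $\mathcal P$ from left to right, choosing each next cell with probability proportional to $\nu_I$. By induction, $\mathbb P(I\in\mathcal P)=\nu_I$. Let $X$ equal $m_I/\nu_I$ on each $I\in\mathcal P$. Then
$$\mathbb EX=x,\qquad\mathbb E\|X-x\|^2=\Omega_K(x),\qquad\mathbb E\,\pi_K(\mathcal P)\le K.$$
In particular $\Omega_K\ge0$. Taking $\nu$ to be the indicator of $\mathcal P(x)$ shows that $\Omega_K=0$ on $\mathcal X(K)$. This proves the first two claims. For $x=x^*+h$, we also have $\mathbb E\|X-x^*\|^2=N(h)^2$.

**Step 2: displacements.** For $l\ge1$, let
$$W_j(l)=\max_J\big\{|g(J)|/\sqrt l-|J|/l\big\},$$
where $J$ ranges over $(t_j-\ell,t_j]$ and $(t_j,t_j+\ell]$ with $\ell\ge0$. The maximal inequality for exponential martingales gives $\mathbb P\{W_j(l)>u\}\le4e^{-2u}$. Hence $\mathbb EW_j(l)^2\le2$.

Put $\rho=R/\sqrt K$. Let $l_j$ be the largest power of two not exceeding $(\rho^2/\kappa_j^2\vee1)\wedge p$, and write $W_j=W_j(l_j)$. For each nonempty $J$ as above,
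$$\kappa_j|g(J)|\le\kappa_j\sqrt{l_j}\,W_j+\frac{\kappa_j|J|}{\sqrt{l_j}}\le2\rho(1+W_j^2)+\frac{2\kappa_j^2|J|}{\rho}.\tag{7}$$
To check the second inequality, consider two cases.

- If $\kappa_j\le\rho$, the first term is at most $\rho W_j$ and the second is at most $\sqrt2\max\{\kappa_j^2|J|/\rho,\rho\}$.
- If $\kappa_j>\rho$, then $l_j=1$, $\kappa_jW_j\le\rho W_j^2+\kappa_j^2/\rho$ and $\kappa_j|J|\le\kappa_j^2|J|/\rho$.

**Step 3: the widths.** Let $h\in\mathcal H(R)$ and take $(X,\mathcal P)$ from Step 1. Apply Lemma 7 to $X-x^*$, and then the definition of $\Xi$ and (7):
$$g^\top(X-x^*)\le\sqrt3\,\|X-x^*\|\{\Xi+C_0\pi_K(\mathcal P)+3C_0K\}^{1/2}+2\rho\sum_j(1+W_j^2)+\frac{16\|X-x^*\|^2}{\rho}.$$
Average over $(X,\mathcal P)$ with $g$ fixed, using the Cauchy–Schwarz inequality. This yields
$$\sup_{h\in\mathcal H(R)}\frac{g^\top h}{R}\le\sqrt3\,(\Xi+4C_0K)^{1/2}+\frac2{\sqrt K}\sum_{j=1}^s(1+W_j^2)+16\sqrt K.$$
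By Lemma 8 and $s\le K$, the right side has mean at most $C\sqrt K$. This is the first width bound.

The right side depends on $R$ only through $(l_1,\dots,l_s)$. This vector is nondecreasing in $R$, so it takes at most $1+s\log_2p$ values. The set $\bigcup_RR^{-1}\mathcal H(R)$ is therefore a union of that many subsets of the unit ball, each of width at most $C\sqrt K$. By Gaussian concentration, its width is at most $C\sqrt K+\sqrt{2\log(1+s\log_2p)}$. $\square$

### B.2 Proof of Proposition 2

Apply (F1) to the union in Lemma 9 with $u^2=cn$, for a small $c$. Since $n\ge C(K+\log\log p)$, we obtain
$$n^{-1/2}\|Ah\|\ge U^{-1/2}\|h\|-(32U)^{-1/2}N(h)$$
for all $h$ with $N(h)<\infty$. Move the last term to the left and square. $\square$

### B.3 Proof of Theorem 1

We work on the event of Proposition 2 and on $\{\|\epsilon\|\le2\sigma\sqrt n\}$. Let $R_0^2=\sigma^2(K+\gamma)/n$.

Given $\epsilon$, the vector $A^\top\epsilon/\|\epsilon\|$ has sub-Gaussian norm at most $C$. Apply (F2) and Lemma 9 to $\mathcal H(2^mR_0)$ with $u^2=\gamma+m$, for each $m\ge0$. With probability at least $1-2e^{-\gamma}$,
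$$\sup_{h\in\mathcal H(2^mR_0)}\frac2n\epsilon^\top Ah\le C2^m\sqrt{1+m}\,R_0^2\qquad\text{for all }m\ge0.$$
For a given $h$, take the least $m$ with $N(h)\le2^mR_0$. Since $2^m\sqrt{1+m}=o(4^m)$, it follows that
$$\frac2n\epsilon^\top Ah\le\frac{N(h)^2}{32U}+CR_0^2\qquad\text{for all }h.\tag{8}$$

Let $h=x^{(k+1)}-x^*$ and $r_k=\|x^{(k)}-x^*\|$. Comparing the objective in (3) with its value at $x^*$ gives
$$\frac{\|Ah\|^2}{n}+\frac{\Omega_K(x^{(k+1)})+\|x^{(k+1)}-x^{(k)}\|^2}{8U}\le\frac2n\epsilon^\top Ah+\frac{r_k^2}{8U}.$$
Since $\|x^{(k+1)}-x^{(k)}\|^2\ge\|h\|^2/2-r_k^2$, the second numerator is at least $N(h)^2/2-r_k^2$. Insert Proposition 2 and (8). The terms in $N(h)^2$ cancel, leaving
$$\frac{r_{k+1}^2}{2U}\le\frac{r_k^2}{4U}+CR_0^2.$$
Iterating proves the first claim.

Finally, $0\in\mathcal X(K)$, so $N(-x^*)=\|x^*\|$. Proposition 2 then gives $n\|x^*\|^2\le C\|Ax^*\|^2\le C(\|y\|^2+n\sigma^2)$. For the stated $k$, this implies $2^{-k}\|x^*\|^2\le C\sigma^2/n$. $\square$

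## C PROOFS OF THE RESULTS IN SECTION 3

### C.1 Proof of Proposition 3

Condition on the first half of the sample, assume (4), and put $h^*=x^*-\bar x$. The next two lemmas concern unknown $\Sigma$. In that case $M\ge2\vee\log(2K)$. Since $\bar x$ has fewer than $K$ change points, $|\mathcal G|\le CKM\le Cc_Mn$.

**Lemma 10.** $\|D_\omega h^*\|_1\le23\,r\sqrt{K/M}$.

*Proof.* If $\lfloor\alpha_2\rfloor-\lfloor\alpha_1\rfloor\ge2$, then this difference is at most $2(\alpha_2-\alpha_1)$. So rounding at most doubles the length of a cell that carries a nonzero weight. In particular $\omega_i^2\le2\Delta/M$ for all $i$.

Apply Lemma 7 with $x=x^*$, $\mathcal P=\mathcal P(x^*)$ and $x'=\bar x$. The partition $\mathcal Q$ has at most $K$ cells, each of length at least $\Delta$. Therefore $\|Df\|_1\le2\sqrt{K/\Delta}\,\|f\|$, and
$$\|D_\omega f\|_1\le2\sqrt6\,r\sqrt{K/M}\le5r\sqrt{K/M}.$$

Put $v_j=|J_j|/d_j$. Lemma 7 gives $\sum_jv_j\le8K$. Every $v\in[0,8K]$ lies between two points of $\mathcal V$ that are at most $2(1+v)^2/M$ apart, for the following reasons.

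- If $k/(M-k)\le v<(k+1)/(M-k-1)$ with $k\le M-2$, the gap is at most $2M/(M-k)^2\le2(1+v)^2/M$.
- If $v\ge M-1$, the powers of two give a gap of at most $v\le(1+v)^2/M$.

One end of $J_j$ is the cut $\bar t_j$, which has weight zero. By the above, the other end has weight at most $2(1+v_j)\sqrt{d_j/M}$. Since $\bar\kappa_j\sqrt{d_j}=r/\sqrt K$,
$$\sum_j\bar\kappa_j\|D_\omega\mathbf 1_{J_j}\|_1\le\frac{2r}{\sqrt{KM}}\sum_j(1+v_j)\le18r\sqrt{K/M}.\qquad\square$$

The next inequality is in the spirit of the width estimates of Kashin (1977). It contains no logarithm, which is what makes the threshold sharp.

**Lemma 11.** *If $c_M$ is small enough, then with probability at least $1-e^{-cn}$,*
$$\|Ah\|+\|D_\omega h\|_1\ge c\sqrt n\,\|h\|\qquad\text{for all }h\in\mathbb R^p.$$

*Proof.* Fix $Q\in\mathcal G$, let $g_Q$ be the restriction of $g$ to $Q$, and halve $Q$ repeatedly. Level $k$ has at most $2^k$ blocks, and those that are not singletons have length at most $2^{1-k}|Q|$. Let $P_k$ be the projection onto vectors that are constant on these blocks.

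Let $k_Q$ be the first $k$ for which all partial sums of $g_Q-P_kg_Q$ are at most $|Q|^{1/2}$ in absolute value. These sums vanish at block ends. Inside a block they are at most twice the largest $|g(I)|$ over its subintervals. By (F3), $\mathbb P(k_Q>k)\le2^{k+1}e^{-2^k/64}$. Hence
$$\mathbb E\|P_{k_Q}g_Q\|^2\le\sum_{k\ge0}\big(\mathbb E\|P_kg_Q\|^4\big)^{1/2}\,\mathbb P(k_Q\ge k)^{1/2}\le C.$$

Summation by parts in each cell gives
$$g^\top h\le\Big(\sum_{Q\in\mathcal G}\|P_{k_Q}g_Q\|^2\Big)^{1/2}\|h\|+\|D_\omega h\|_1.$$
So the set $T=\{h:\|h\|\le1,\ \|D_\omega h\|_1\le c_1\sqrt n\}$ has width at most $(C\sqrt{c_M}+c_1)\sqrt n$. For small $c_M$ and $c_1$, (F1) shows that $\|Ah\|\ge\frac12\sqrt{n/U}$ for all unit vectors in $T$, with the stated probability. All other unit vectors have $\|D_\omega h\|_1>c_1\sqrt n$. $\square$

**Unknown covariance.** Let $\mathcal E_0$ be the event on which (4) and Lemma 11 hold. It does not involve the noise $\epsilon$ in the second half of the sample. The compact convex set
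$$\{A^\top w+D_\omega^\top\phi:\ \|w\|\le1,\ \|\phi\|_\infty\le1\}$$
has support function $\|Ah\|+\|D_\omega h\|_1$. By Lemma 11 it contains the ball of radius $c\sqrt n$. Thus (5) is feasible, and $\|w_\psi\|\vee\|\phi_\psi\|_\infty\le C/\sqrt n$ for all $\psi$.

The constraint in (5) gives $z-x^*=\sum_\psi\psi\,\eta_\psi$, where
$$\eta_\psi=w_\psi^\top\epsilon-\phi_\psi^\top D_\omega h^*.$$
The first term is conditionally Gaussian with variance at most $C\sigma^2/n$. By Lemma 10, the square of the second is at most
$$\frac{Cr^2K^2}{n^2}\le\frac{C\sigma^2}{n}\cdot\frac{K^3+K^2n^{2/3}}{n^2}\le\frac{C\sigma^2B}{n},$$
where we used $K^2n^{2/3}\le K^3+n^2$. Hence $\|\eta_\psi\mathbf 1_{\mathcal E_0}\|_{L^q}\le C\sigma\sqrt{(q+B)/n}$.

For each dyadic support length $l$, at most two wavelets have $\psi(I)\ne0$, and these have $|\psi(I)|\le\min\{\sqrt l,|I|/\sqrt l\}$. The constant vector contributes at most $|I|^{1/2}$. So $\sum_\psi|\psi(I)|\le C|I|^{1/2}$, and Minkowski's inequality completes this case.

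**Known covariance.** Let $\mathcal E_0$ be the event (4). We have
$$(z-x^*)(I)=\frac1n\sum_{i=1}^n\big\{(\mathbf 1_I^\top\Sigma^{-1}a_i)(\epsilon_i+a_i^\top h^*)-h^*(I)\big\}.$$
The summands are i.i.d. and centred. Their sub-exponential norm is at most $C(\sigma+r)|I|^{1/2}\le C\sigma|I|^{1/2}$. Bernstein's inequality bounds the $L^q$ norm by $C\sigma|I|^{1/2}(\sqrt{q/n}+q/n)$, which suffices for $q\le2n$. $\square$

### C.2 Proof of Theorem 4

**Step 1: a maximal inequality.** Write $\sigma_q=\sigma\sqrt{(q+B)/n}$. Halve an interval $J$ repeatedly, down to singletons. Level $k$ has at most $2^k$ blocks, each of length at most $2^{1-k}|J|$. Every subinterval of $J$ is a disjoint union of at most two blocks from each level. For $4\le q\le2n$, Proposition 3 therefore gives
$$\Big\|\max_{I\subset J}|\zeta(I)|\Big\|_{L^q}\le C\sigma_q\sum_{k\ge0}2^{k/q}\sqrt{2^{-k}|J|}\le C\sigma_q|J|^{1/2}.\tag{9}$$

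**Step 2: the number of change points.** Let $\mathcal E$ be the subevent of $\mathcal E_0$ on which $|\zeta(I)|\le b\tau/2$ for all intervals of length $b$. Each such interval lies in one of at most $9K$ fixed windows of length at most $2b$. Apply (9) and Markov's inequality with $q=\gamma+\log K$. For large $C_\tau$,
$$\mathbb P(\mathcal E_0\setminus\mathcal E)\le9K(C/C_\tau)^q\le e^{-\gamma}.$$

On $\mathcal E$, each difference $\mu_i-\mu_{i-b}$ is within $\tau$ of its noiseless value. Every flagged index is therefore at distance less than $b$ from a change point. Every $t_j$ is flagged, because $\kappa_j\ge4\tau$. Since $\Delta\ge4b$, there is exactly one group for each change point, and $|i_j-t_j|<b$.

**Step 3: the localisation error.** On $\mathcal E$, the blocks defining $\mu_{i_j-2b}$ and $\mu_{i_j+b}$ lie in the two segments adjacent to $t_j$. These means are thus within $\tau/2$ of the two levels.

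Suppose $\hat t_j\ne t_j$, and let $I$ be the interval between them. By the minimality of $\hat t_j$, the mean of $z$ over $I$ is at least as close to the wrong estimated level as to the right one. Consequently
$$|\zeta(I)|\ge(\kappa_j/2-\tau/2)|I|\ge\kappa_j|I|/4.$$
If $2^k\ell_0\le|I|<2^{k+1}\ell_0$, then $I$ lies in a fixed interval of length at most $2^{k+2}\ell_0$. By (9) and Markov's inequality,
$$\mathbb P(\mathcal E,\ |\hat t_j-t_j|\ge\ell_0)\le\sum_{k\ge0}\Big(\frac{C\sigma_q}{\kappa_j\sqrt{2^k\ell_0}}\Big)^q.$$
This is at most $e^{-q}$ when $\ell_0$ is a sufficiently large constant multiple of $\sigma_q^2/\kappa_j^2$. $\square$

### C.3 Proof of Theorem 5

We construct two priors, indexed by $\vartheta=\pm1$, under which the laws of the data are within $1/5$ in total variation. The idea of perturbing the coefficients and the design together comes from Robins et al. (2009) and Cai and Guo (2017). Here the perturbation is hidden in the positions of the other change points.

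**Step 1: the coefficients.** Set
$$M=\lfloor\sqrt s\wedge d_0\rfloor,\qquad\ell=\lfloor d_0/M\rfloor,\qquad\beta_0=\frac{\kappa\sqrt\ell}{2},\qquad\delta_0=\frac{\sqrt{L/\ell}}{s-1}.$$
Since $\ell\ge d_0/(2M)$ and $s-1\ge s/2$, condition (6) gives
$$n\delta_0^2\le16c_0M^2/s\le16c_0.\tag{10}$$

For $0\le j<s$, let the window $W_j$ start at index $(2j+1)\Delta+1$. The window $W_0$ has length $L$. Each other window consists of $M$ blocks of length $\ell$, and $M\ell\le d_0\le\Delta$. The windows are separated from each other, and from both ends, by gaps of length at least $\Delta$.

On the gaps, $x^*$ alternates between $-\kappa/2$ and $\kappa/2$. On $W_0$ it equals $\vartheta\kappa/2$. For each $j\ge1$, draw independently a uniform $k_j\in\{1,\dots,M\}$ and a uniform sign $\xi_j$. In $W_j$, the blocks before $k_j$ take the level on the left, and the blocks after $k_j$ take the level on the right. Block $k_j$ takes the level on the right if $\xi_j=1$, and the level on the left otherwise.

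Then $x^*\in\mathcal X_\Delta$ has $s$ jumps of size $\kappa$. The two possible values of $t_1$ differ by $L$ and are determined by $\vartheta$.

Let $Z_0$ be the sum of the covariates over $W_0$, divided by $\sqrt L$. Let $Z_{jm}$ be their sum over block $m$ of $W_j$, divided by $\sqrt\ell$ and multiplied by the sign of the jump in $W_j$. These are orthonormal coordinates of the covariate vector. We take the orthogonal component to be standard Gaussian and independent of everything else.

Subtracting the known contribution of the gaps from the response leaves
$$Y=\tfrac12\vartheta\kappa\sqrt L\,Z_0+\beta^\top Z+\epsilon,\qquad\beta_{jm}=\begin{cases}\beta_0\operatorname{sign}(m-k_j),&m\ne k_j,\\ \beta_0\,\xi_j,&m=k_j.\end{cases}\tag{11}$$
The $n$ copies of $(Y,Z_0,Z)$ are sufficient. The norm of $\beta$ is not random, and
$$\|\beta\|^2=(s-1)M\beta_0^2\le\frac{s\sigma^2}{4n}.$$

**Step 2: the design.** Let $\delta_{jm}=-\vartheta\delta_0\xi_j\mathbf 1\{m=k_j\}$, so that $-\beta^\top\delta=\vartheta\kappa\sqrt L/2$. Define $\sigma_Y$ by $\sigma_Y^{-2}=\sigma^{-2}-\sigma^{-4}\|\beta\|^2$. Then $\sigma_Y^2\le4\sigma^2/3$.

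Draw $Y\sim\mathcal N(0,\sigma_Y^2)$, $Z_0\sim\mathcal N(0,1)$ and a standard Gaussian vector $G$ independently. Set
$$Z=\sigma^{-2}\beta\,Y+\delta Z_0+G.\tag{12}$$
Up to a constant, minus twice the joint log density is
$$Z_0^2+\|Z-\delta Z_0\|^2+\sigma^{-2}\{Y^2-2Y\beta^\top(Z-\delta Z_0)\}.$$
Given $(Z_0,Z)$, the variable $Y$ is therefore $\mathcal N(\beta^\top Z-\beta^\top\delta\,Z_0,\sigma^2)$. This is exactly (11).

The covariance of $(Z_0,Z)$ is
$$\begin{pmatrix}1&\delta^\top\\ \delta&I+\delta\delta^\top+\sigma_Y^2\sigma^{-4}\beta\beta^\top\end{pmatrix}.$$
It differs from the identity by a matrix of rank at most three. By (10), for small $c_0$, the norm of that matrix is at most
$$\|\delta\|+\|\delta\|^2+\frac{s}{3n}\le\frac12\sqrt{\frac{s-1}{n}}.$$
The spectrum thus lies in $[1/2,3/2]$, which gives $\|a_i\|_{\psi_2}\le2$. Both priors are supported on $\Theta_s$.

**Step 3: reduction to one window.** Let $\mathbf Y,\mathbf Z_0\in\mathbb R^n$ collect the samples of $Y$ and $Z_0$. Their law is the same for all values of $\vartheta$, $(k_j)$ and $(\xi_j)$. Condition on them, and put $u=\beta_0\sigma^{-2}\mathbf Y$ and $v=\delta_0\mathbf Z_0$. By Markov's inequality and (10), with probability at least $9/10$,
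$$\|u\|^2\le7/M,\qquad\|v\|^2\le320c_0M^2/s\le1.\tag{13}$$

By (12), the data from the windows $W_1,\dots,W_{s-1}$ are conditionally i.i.d. One window gives $M$ vectors $X_1,\dots,X_M\in\mathbb R^n$. Given its pair $(k,\xi)$, these are independent Gaussian vectors with identity covariance. The mean of $X_m$ is $\operatorname{sign}(m-k)u$ for $m\ne k$, and $\xi(u-\vartheta v)$ for $m=k$.

Let $\Lambda_\vartheta$ be the density of this mixture with respect to the standard Gaussian law, and let $\mathbb E_0$ denote expectation under that law. With $e_\mu(x)=\exp(\mu^\top x-\|\mu\|^2/2)$,
$$\Lambda_+-\Lambda_-=\frac1M\sum_{k=1}^MF_k,\qquad F_k=\Gamma(X_k)\prod_{m\ne k}e_{\operatorname{sign}(m-k)u}(X_m),$$
where $\Gamma=\tfrac12(e_{u-v}+e_{v-u}-e_{u+v}-e_{-u-v})$.

**Step 4: the Hellinger distance.** Assume (13). We need two estimates on $\Gamma$. First,
$$\Gamma=-\frac12\int_{-1}^1\!\!\int_{-1}^1\partial_\alpha\partial_{\alpha'}\,e_{\alpha u+\alpha'v}\,d\alpha\,d\alpha'.$$
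With $\mu=\alpha u+\alpha'v$, the integrand at $x$ is $e_\mu(x)\{u^\top(x-\mu)\,v^\top(x-\mu)-u^\top v\}$. Hölder's inequality gives
$$(\mathbb E_0\Gamma^4)^{1/4}\le C\|u\|\|v\|.\tag{14}$$
Second, $\mathbb E_0e_\mu e_{\mu'}=\exp(\mu^\top\mu')$. For $|\alpha|\le2$, this gives
$$|\mathbb E_0\,\Gamma e_{\alpha u}|=2\big|\sinh(\alpha\|u\|^2)\sinh(\alpha u^\top v)\big|\le C\|u\|^3\|v\|.\tag{15}$$

Under the mixture, the mean of $X_m$ is $\alpha_mu$ for some $|\alpha_m|\le1$. For each $(k,\xi)$, the squared norms of the $M$ mean vectors sum to at most $C$. Jensen's inequality therefore yields $\Lambda_+\ge c\prod_m\exp(\alpha_mu^\top X_m)$. It follows that
$$H^2:=\mathbb E_0\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le\mathbb E_0\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_+}\le\frac C{M^2}\sum_{k,k'}\mathbb E_0\Big[F_kF_{k'}\prod_me^{-\alpha_mu^\top X_m}\Big].$$
Each expectation on the right factorises over $m$.

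- Each $m\notin\{k,k'\}$ contributes at most $e^{9\|u\|^2/2}$. By (13), the product of these factors is bounded.
- If $k=k'$, the remaining factor is at most $C\|u\|^2\|v\|^2$, by (14) and the Cauchy–Schwarz inequality.
- If $k\ne k'$, each of the two remaining factors is at most $C\|u\|^3\|v\|$ in absolute value, by (15).

Hence
$$H^2\le C\|v\|^2\Big(\frac{\|u\|^2}{M}+\|u\|^6\Big)\le\frac{C\|v\|^2}{M^2}\le\frac{Cc_0}{s}.$$

**Step 5: conclusion.** Squared Hellinger distance is subadditive over products. On the event (13), the conditional total variation distance is thus at most $\sqrt{Cc_0}\le1/10$, for small $c_0$. The unconditional distance is at most $1/5$. Every test of $\vartheta$ consequently errs with probability at least $2/5$ under one of the two priors. An estimate within less than $L/2$ of $t_1$ identifies $\vartheta$, which proves (a).

For (b), take $L=\Delta$, give the two gaps adjacent to $W_0$ the same level, and alternate the levels only across the other windows. The two priors then produce $s-1$ and $s+1$ change points. The reduced model (11) and Steps 2–4 are unchanged. $\square$

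### C.4 Proof of Corollary 6

For the upper bounds, split the sample in half and apply Theorem 4 with $K=2s+1$ and $\gamma=q=4$. The signal-to-noise condition holds because $B\le Cs$ and $\Delta/d_0$ is a large multiple of $s$. For unknown $\Sigma$ we have $B\le C(1+s^{3/2}/n)^2$.

For the lower bounds, first take a Gaussian design with $\Sigma=I_p$ and move $t_1$ by $L=\lfloor d_0/25\rfloor$. The Kullback–Leibler divergence between the two laws is $L/(2d_0)\le1/50$. By Pinsker's inequality, $\varepsilon^*\ge L/2\ge cd_0$, whether or not $\Sigma$ is known.

For unknown $\Sigma$, let $L=\lfloor c_0d_0s^{3/2}/n\rfloor$, which is at most $\Delta$. If $L\ge1$, Theorem 5(a) gives $\varepsilon^*\ge L/2\ge cd_0s^{3/2}/n$. If $L=0$, then $s^{3/2}/n\le1/c_0$, and the previous bound already implies the left side of (2). $\square$
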